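# Mutual information of higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two matricizations of a matrix have the same singular values. For almost every tensor of order $d\ge3$ with equal mode sizes, Hackbusch, Kressner and Uschmajew showed that the singular values of different modes can be perturbed independently. We ask how much the singular values of one mode reveal about those of another when a real tensor is drawn uniformly from the unit sphere. Let the two modes have sizes $n_1,n_2\ge2$, let $m\ge2$ be the product of the remaining sizes, and assume $n_1\le mn_2$ and $n_2\le mn_1$. We determine the maximal correlation of the two vectors of singular values exactly, and we prove that their mutual information is at most $C/m^2$ with an absolute constant $C$. For fixed $m$ and $n_1,n_2\to\infty$, the mutual information converges to $-\frac12\sum_{k\ge1}\log(1-m^{-2k})$, and the joint law is mutually contiguous with the product of its marginals. In particular, the two long modes of a large $n\times n\times2$ tensor share about $0.27$ bits.

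**Keywords:** Random tensors · higher-order singular values · mutual information · maximal correlation

## 1 Introduction

Truncation errors in the Tucker and tensor train formats are governed by the singular values of several matricizations of one tensor. The combinations that can occur have been studied in [7, 10] and, for complex tensors, in [9]. Hackbusch, Kressner and Uschmajew [6] proved that at almost every $n\times\cdots\times n$ tensor of order $d\ge3$ the singular values are locally independent, apart from the common norm. Their theorem says which perturbations exist. It does not say how well the singular values of one mode typically predict those of another.

In this work we answer the latter question for a uniformly random tensor. The most delicate case arises when two modes grow and the others stay fixed. An $n\times n\times1$ tensor is a matrix, and the dependence is complete. It turns out that a second slice already reduces the shared information to a quantity bounded independently of $n$.

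For complex tensors, the joint law in question is known as the distribution of quantum marginals. An algorithm for computing it in a given format appears in [2], integral formulas in [3], and formulas for mixed moments in [12]. Limits in the sense of free probability, including regimes in which some mode sizes stay fixed, are obtained in [4]. Mutual information requires control of all functions of the singular values at once, uniformly in the format. To our knowledge, such bounds are not contained in these works.

### 1.1 Notation

We consider the first two modes of a real tensor $\mathbf X\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge3$. Merging the other modes does not affect their singular values. We therefore work in the format $n_1\times n_2\times m$, where $m=n_3\cdots n_d$, and put $N=n_1n_2m$. Throughout, we assume

$$n_1,n_2,m\ge2,\qquad n_1\le mn_2,\qquad n_2\le mn_1. \tag{1.1}$$

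The last two inequalities are the compatibility conditions of [6] for these two modes. We write

- $M^{(j)}\in\mathbb R^{n_j\times N/n_j}$ for the $j$th matricization of $\mathbf X$;
- $\sigma^{(j)}\in\mathbb R^{n_j}$ for its singular values in decreasing order;
- $G^{(j)}=M^{(j)}(M^{(j)})^T$ for its Gram matrix;
- $\langle\cdot,\cdot\rangle$ for the Frobenius inner product;
- $\operatorname{osc}(B)$ for the largest minus the smallest eigenvalue of a symmetric matrix $B$;
- $p=\min(n_1,n_2)$.

The tensor $\mathbf X$ is uniformly distributed on the Frobenius unit sphere $\mathscr S$. The letters $C,C_1,C_2$ denote absolute constants, and logarithms are natural.

## 2 Problem statement

Let $\nu$ be the joint law of $(\sigma^{(1)},\sigma^{(2)})$, and let $\nu_0$ be the product of its marginals. We use three standard measures of dependence.

**Definition 2.1.** *The maximal correlation $\varrho$ is the supremum of the correlation of $f(\sigma^{(1)})$ and $g(\sigma^{(2)})$ over all $f,g$ of finite positive variance. If $\nu$ has a density $h$ with respect to $\nu_0$, the $\chi^2$-divergence and the mutual information are*

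$$\chi^2=\int h^2\,d\nu_0-1,\qquad \mathcal I=\int h\log h\,d\nu_0 .$$

*Otherwise both are infinite.*

For equal mode sizes, the proof in [6] shows that the map from $\mathscr S$ to the Gram matrices is a submersion almost everywhere, so that $h$ exists. It gives no bound on $h$. Since each mode has many singular values, all computed from the same entries, one might expect $\mathcal I$ to grow with $n_1$ and $n_2$.

**Problem 2.2.** *Which functions of $\sigma^{(1)}$ and $\sigma^{(2)}$ are most strongly correlated? Does $\mathcal I$ stay bounded when $n_1,n_2\to\infty$ with $m$ fixed, and does it converge?*

The first question has an exact answer.

**Theorem 2.3.** *Under* (1.1),

$$\varrho=\sqrt{\lambda(n_1)\lambda(n_2)},\qquad \lambda(n)=\frac{m(n-1)(n+2)}{(mn-1)(mn+2)}.$$

*The supremum is attained by $\sum_i(\sigma_i^{(1)})^4$ and $\sum_i(\sigma_i^{(2)})^4$. In particular, $\frac{8}{9m}\le\varrho\le\frac{9}{8m}$.*

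The total dependence is also bounded independently of $n_1$ and $n_2$.

**Theorem 2.4.** *Under* (1.1), *the density $h$ exists, and*

$$\varrho^2\le\chi^2\le\frac{C}{m^2},\qquad \mathcal I\le\frac{C}{m^2}.$$

To describe the limit, let

$$\mathcal M_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\right).$$

This is the density of a pair of standard normal variables with correlation $\rho$, relative to an independent pair.

**Theorem 2.5.** *Fix $m\ge2$ and let $n_1,n_2\to\infty$ subject to* (1.1). *Under $\nu_0$, the density $h$ converges in distribution to*

$$L=\prod_{k=2}^\infty\mathcal M_{m^{1-k}}(\xi_k,\eta_k),$$

*where all $\xi_k,\eta_k$ are independent and standard normal. The limit $L$ is almost surely positive. Moreover,*

$$1+\chi^2\to\prod_{k=1}^\infty\frac1{1-m^{-2k}},\qquad \mathcal I\to-\frac12\sum_{k=1}^\infty\log(1-m^{-2k}).$$

**Remark 1.** The limits do not depend on the ratio $n_1/n_2$. For $m=2$, the limit of $\mathcal I$ is approximately $0.1866$, or $0.27$ bits. This case includes the tensor train singular values at the two central bonds of a $2\times\cdots\times2$ tensor of order $2s+1$, as $s\to\infty$. Indeed, grouping the first $s$ modes and the last $s$ modes gives $n_1=n_2=2^s$ and $m=2$.

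### 2.1 Equivalent formulation using conditional expectations

As in [6], Gram matrices are easier to handle than singular values. Let $\mu_j$ be the law of $G^{(j)}$. By (1.1), its support consists of all positive semidefinite matrices of trace one. Define

$$\mathcal T:L^2(\mu_2)\to L^2(\mu_1),\qquad \mathcal Tg=\mathbb E\big[g(G^{(2)})\mid G^{(1)}\big].$$

Its adjoint $\mathcal T^*$ is the conditional expectation in the other direction.

Call a function of $G^{(j)}$ *invariant* if it is unchanged by orthogonal conjugation, that is, if it depends only on $\sigma^{(j)}$. Let $\Pi_j$ be the orthogonal projection onto invariant functions, which is given by averaging over $O(n_j)$. An orthogonal transformation of one mode preserves the law of $\mathbf X$ and fixes the other Gram matrix. Hence

$$\mathcal T=\Pi_1\mathcal T\,\Pi_2. \tag{2.1}$$

It follows that $\varrho$ is the norm of $\mathcal T$ on functions of mean zero.

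If $\mathcal T$ is a Hilbert–Schmidt operator, it has an invariant kernel $h$ satisfying $\mathbb E[f(G^{(1)})g(G^{(2)})]=\int fgh\,d\mu_1d\mu_2$ for all square integrable $f,g$. This kernel is then the density in Definition 2.1, and

$$1+\chi^2=\|\mathcal T\|_{HS}^2. \tag{2.2}$$

### 2.2 Reduction to random compressions

Let $\mathcal V_k^{(j)}$ be the space of polynomials of degree at most $k$ on the symmetric $n_j\times n_j$ matrices of trace one. Let $\mathcal H_k^{(j)}$ be the orthogonal complement of $\mathcal V_{k-1}^{(j)}$ in $\mathcal V_k^{(j)}\subset L^2(\mu_j)$, with $\mathcal H_0^{(j)}$ the constants. Then $L^2(\mu_j)=\bigoplus_{k\ge0}\mathcal H_k^{(j)}$.

Let $U\in\mathbb R^{n_2m\times n_1}$ and $U'\in\mathbb R^{n_1m\times n_2}$ be independent, uniformly distributed matrices with orthonormal columns. Define the random linear maps

$$\mathcal KB=U^T(B\otimes I_m)U,\qquad \mathcal K'A=U'^{\,T}(A\otimes I_m)U'$$

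for $B\in\mathbb R^{n_2\times n_2}_{\rm sym}$ and $A\in\mathbb R^{n_1\times n_1}_{\rm sym}$. Both take the identity to the identity. They therefore act between the quotient spaces $\mathscr Q_j=\mathbb R^{n_j\times n_j}_{\rm sym}/\mathbb RI_{n_j}$.

**Proposition 2.6.** *The operator $\mathcal T$ is the direct sum of operators $\mathcal T_k:\mathcal H_k^{(2)}\to\mathcal H_k^{(1)}$ with the following properties.*

(i) *The rank of $\mathcal T_k$ is at most the number $r_k$ of partitions of $k$ into parts from $\{2,\dots,p\}$. In particular, $\mathcal T_1=0$.*

(ii) *A real number $\theta$ is an eigenvalue of $\mathcal T_k^*\mathcal T_k$ if and only if there is a nonzero homogeneous polynomial $F$ of degree $k$ on $\mathscr Q_2$ such that*

$$\mathbb E\,F(\mathcal K'\mathcal KB)=\theta F(B)\quad\text{for all }B. \tag{2.3}$$

Decomposing a conditional expectation by polynomial degree is a classical device; see [5, 11]. What makes it useful here is that one Gram matrix is a random *linear* function of the other.

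*Proof.* The law of $M^{(1)}$ is invariant under orthogonal transformations from the right. Its polar decomposition therefore has the form $M^{(1)}=(G^{(1)})^{1/2}U^T$, with $U$ uniform and independent of $G^{(1)}$. Thus

$$\langle B,G^{(2)}\rangle=\operatorname{tr}\big(M^{(1)}(B\otimes I_m)(M^{(1)})^T\big)=\langle\mathcal KB,G^{(1)}\rangle,$$

and consequently

$$\mathcal T\langle B,\cdot\rangle^k=\mathbb E\,\langle\mathcal KB,\cdot\rangle^k. \tag{2.4}$$

The functions $\langle B,\cdot\rangle^k$ span $\mathcal V_k^{(2)}$, since polynomials can be homogenized with the trace. Hence $\mathcal T$ does not increase degrees. The same holds for $\mathcal T^*$, with $\mathcal K'$ in place of $\mathcal K$. If $g\in\mathcal H_k^{(2)}$ and $f\in\mathcal V_{k-1}^{(1)}$, then $g$ is orthogonal to $\mathcal T^*f$. So $\mathcal Tg\in\mathcal H_k^{(1)}$.

The monomials in $\operatorname{tr}G^2,\dots,\operatorname{tr}G^{n_j}$ of degree at most $k$ in $G$ form a basis of the invariant part of $\mathcal V_k^{(j)}$. The projection $\Pi_j$ preserves every $\mathcal H_k^{(j)}$. The dimension of $\Pi_j\mathcal H_k^{(j)}$ is therefore the number of partitions of $k$ into parts from $\{2,\dots,n_j\}$. Now (i) follows from (2.1).

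For (ii), note that $\mathscr Q_j$ is the space of affine functions on the matrices of trace one, modulo constants. Taking leading terms thus identifies $\mathcal H_k^{(j)}\cong\mathcal V_k^{(j)}/\mathcal V_{k-1}^{(j)}$ with the $k$th symmetric power of $\mathscr Q_j$. By (2.4) and its analogue for $\mathcal T^*$, the operator $\mathcal T_k^*\mathcal T_k$ becomes $\mathbb E(\mathcal K'\mathcal K)^{\otimes k}$. Its transpose has the same eigenvalues and acts on homogeneous polynomials as in (2.3). $\square$

## 3 Proof of Theorems 2.3 and 2.4 (all compatible mode sizes)

The function $\varphi(x)=(m+2x)/(1+2x)$ decreases from $m$ to $1$ on $[0,\infty)$. For $n\ge2$ and $\ell\ge1$, put

$$\Lambda_n(\ell)=\prod_{i=0}^{\ell-1}\frac{n-1+2i}{mn-1+2i}\ \prod_{i=0}^{2\ell-1}\frac{\varphi(\lfloor i/n\rfloor)}{\varphi(i/n)}. \tag{3.1}$$

Note that $\Lambda_n(1)=\lambda(n)$. Both theorems will follow from the next result.

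**Theorem 3.1.** *Assume* (1.1). *For $k\ge2$ and every integer $1\le\ell\le k/2$,*

$$\|\mathcal T_k\|^2\le\Lambda_{n_1}(\ell)\Lambda_{n_2}(\ell), \tag{3.2}$$

*with equality for $k=2$. Moreover,*

$$\|\mathcal T_k\|_{HS}^2\le\frac{C}{m^2k^2}. \tag{3.3}$$

*Proof of Theorem 2.3.* Taking $\ell=1$ for every $k\ge2$ gives

$$\varrho=\sup_{k\ge1}\|\mathcal T_k\|=\|\mathcal T_2\|=\sqrt{\lambda(n_1)\lambda(n_2)}.$$

The invariant part of $\mathcal H_2^{(j)}$ is spanned by the centered version of $\|G^{(j)}\|_F^2=\sum_i(\sigma_i^{(j)})^4$. These two functions therefore have correlation $\pm\varrho$. The conditional expectation of $\|G^{(2)}\|_F^2$ given $G^{(1)}=G$ is $\mathbb E\|\mathcal K^*G\|_F^2$. This is convex in $G$, so the sign is positive. The final bounds follow from $x^2\le(x-1)(x+2)\le\frac98x^2$ for $x\ge2$. $\square$

*Proof of Theorem 2.4.* By (3.3), $\mathcal T$ is Hilbert–Schmidt, and (2.2) gives $\chi^2=\sum_{k\ge2}\|\mathcal T_k\|_{HS}^2$. This sum lies between $\varrho^2$ and $C/m^2$. Jensen's inequality gives $\mathcal I\le\log(1+\chi^2)\le\chi^2$. $\square$

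To prove Theorem 3.1, we exhibit a positive function that shrinks on average under $\mathcal K$ and $\mathcal K'$. This follows the familiar principle that contraction of a coupling bounds the eigenvalues of a Markov chain; see, e.g., [15]. For $B\in\mathbb R^{n\times n}_{\rm sym}$, define

$$f_\ell(B)=\mathbb E\,(x^TBy)^{2\ell},$$

where $(x,y)$ is a uniformly distributed orthonormal pair in $\mathbb R^n$. This is a homogeneous polynomial of degree $2\ell$. It is unchanged by adding multiples of $I_n$, and it is positive unless $B$ is such a multiple.

**Lemma 3.2** (Repeated eigenvalues)**.** *For $n\ge2$ and every $B\in\mathbb R^{n\times n}_{\rm sym}$,*

$$f_\ell(B\otimes I_m)\le\Lambda_n(\ell)f_\ell(B),$$

*with equality for $\ell=1$.*

**Lemma 3.3** (Size of the factors)**.** *Let $p\le n\le mp$. Then*

(i) *$\Lambda_n(\ell)\le\frac2m\,0.8^{\ell}$ for $1\le\ell\le p/20$;*

(ii) *$\Lambda_n(\ell)\le\frac1m(C_1p/\ell)^{p/2}$ for all $\ell\ge1$, where $C_1\ge1$.*

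### 3.1 The operator norm

If $(x,y)$ is a uniform orthonormal pair in $\mathbb R^{n_1}$, then $(Ux,Uy)$ is a uniform orthonormal pair in $\mathbb R^{n_2m}$. Therefore

$$\mathbb E f_\ell(\mathcal KB)=f_\ell(B\otimes I_m).$$

The min-max principle gives $\operatorname{osc}(\mathcal KB)\le\operatorname{osc}(B)$. Both statements have analogues for $\mathcal K'$. By Lemma 3.2, the function $\psi(B)=\operatorname{osc}(B)^{k-2\ell}f_\ell(B)$ thus satisfies

$$\mathbb E\,\psi(\mathcal K'\mathcal KB)\le\Lambda_{n_1}(\ell)\,\mathbb E\,\psi(\mathcal KB)\le\Lambda_{n_1}(\ell)\Lambda_{n_2}(\ell)\,\psi(B).$$

Let $F$ satisfy (2.3) with $\theta=\|\mathcal T_k\|^2$. On $\mathscr Q_2\setminus\{0\}$, the function $\psi$ is continuous, positive, and positively homogeneous of degree $k$. We can therefore scale $F$ so that $|F|\le\psi$, with equality at some $B\ne0$. At this point,

$$\theta\,\psi(B)=|\mathbb EF(\mathcal K'\mathcal KB)|\le\Lambda_{n_1}(\ell)\Lambda_{n_2}(\ell)\,\psi(B).$$

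This proves (3.2). For $k=2$, the equality in Lemma 3.2 shows that $F=f_1$ solves (2.3) with $\theta=\Lambda_{n_1}(1)\Lambda_{n_2}(1)$.

### 3.2 The Hilbert–Schmidt norm

By Proposition 2.6 (i), $\|\mathcal T_k\|_{HS}^2\le r_k\|\mathcal T_k\|^2$. We use the estimates

$$r_k\le e^{3\sqrt k},\qquad r_k\le\frac{2(k+p^2)^{p-2}}{(p-2)!\,p!}\le2e^{2p}\Big(1+\frac k{p^2}\Big)^{p-2}. \tag{3.4}$$

The first follows from the classical bound $e^{\pi\sqrt{2k/3}}$ for the number of all partitions of $k$. For the second, a partition counted by $r_k$ is determined by the multiplicities $c=(c_3,\dots,c_p)$ of its parts larger than two. The cubes $c+[0,1)^{p-2}$ are disjoint and lie in the simplex

$$\Big\{z\ge0:\ \sum_{i=3}^p iz_i\le k+p^2\Big\}.$$

The fraction in (3.4) is the volume of this simplex, and the last inequality uses $p!\ge(p/e)^p$.

First take $\ell=\lfloor k/2\rfloor\ge k/3$ in (3.2). With $C_2=3e^2C_1$, Lemma 3.3 (ii) and (3.4) give

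$$m^2k^2\|\mathcal T_k\|_{HS}^2\le2p^2C_2^{\,p}\Big(\frac pk+\frac1p\Big)^{p-2}. \tag{3.5}$$

We distinguish three cases.

**Case $p<4C_2$.** Since $p/k+1/p\le p$, the right-hand side of (3.5) is bounded by an absolute constant.

**Case $p\ge4C_2$, $k\ge4C_2p$.** Now $p/k+1/p\le1/(2C_2)$. The right-hand side of (3.5) is at most $2p^2C_2^2\,2^{2-p}$, which is again bounded.

**Case $p\ge4C_2$, $k<4C_2p$.** Here we take $\ell=\min(\lfloor k/2\rfloor,\lfloor p/20\rfloor)$ instead. Since $p>20$, we have $\ell\ge k/(160C_2)$. Lemma 3.3 (i) and the first estimate in (3.4) give

$$m^2k^2\|\mathcal T_k\|_{HS}^2\le4k^2e^{3\sqrt k}\,0.8^{\,k/(80C_2)},$$

which is bounded in $k$.

This proves (3.3), and it remains to prove the two lemmas.

### 3.3 Proofs of the lemmas

**Proof of Lemma 3.2.** We may assume $B=\operatorname{diag}(b_1,\dots,b_n)$. Let $(x,y)$ be a uniform orthonormal pair in $\mathbb R^{nm}$. Split $x$ into $n$ blocks of length $m$, with squared norms $w_1,\dots,w_n$. The component of $(B\otimes I_m)x$ orthogonal to $x$ has squared norm

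$$V(w)=\sum_sw_sb_s^2-\Big(\sum_sw_sb_s\Big)^2=\sum_{s<t}w_sw_t(b_s-b_t)^2 .$$

Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$, a space of dimension $mn-1$. Hence

$$f_\ell(B\otimes I_m)=\frac{(2\ell-1)!!}{\prod_{i=0}^{\ell-1}(mn-1+2i)}\ \mathbb E_mV(w)^\ell, \tag{3.6}$$

where $\mathbb E_m$ refers to the Dirichlet distribution of $w$ with all parameters $m/2$. The same formula with $m=1$ gives $f_\ell(B)$.

By the second expression for $V$, the polynomial $V(w)^\ell$ is a nonnegative combination of monomials $w^\alpha$ with $|\alpha|=2\ell$. The Dirichlet moments are

$$\mathbb E_mw^\alpha=\frac{\prod_{s=1}^n\prod_{i=0}^{\alpha_s-1}(m+2i)}{\prod_{i=0}^{2\ell-1}(mn+2i)},$$

so that

$$\frac{\mathbb E_mw^\alpha}{\mathbb E_1w^\alpha}=\frac{\prod_{s=1}^n\prod_{i=0}^{\alpha_s-1}\varphi(i)}{\prod_{i=0}^{2\ell-1}\varphi(i/n)}.$$

The numerator has $2\ell$ factors, and each integer occurs at most $n$ times as an argument. Since $\varphi$ is decreasing, the numerator is at most $\prod_{i=0}^{2\ell-1}\varphi(\lfloor i/n\rfloor)$. Together with (3.6), this gives the inequality. For $\ell=1$, only monomials $w_sw_t$ with $s\ne t$ occur, and for these the bound is an equality. $\square$

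**Proof of Lemma 3.3.** The $i$th factor of the first product in (3.1) is at most

$$\frac{n+2i}{mn+2i}=\frac1{\varphi(i/n)}.$$

For (i), all integer parts in (3.1) vanish. Using $\varphi(x)\ge m/(1+2x)$, we bound the two products by $(1.1/m)^\ell$ and $1.2^{2\ell}$. Hence $\Lambda_n(\ell)\le(1.6/m)^\ell\le\frac2m\,0.8^\ell$.

For (ii), let $c\in\{1,25\}$. Since $n\ge p$, comparison of a sum with an integral gives

$$\begin{aligned}\prod_{i=1}^{\ell-1}\frac{c+2i/n}{c+1+2i/n}&\le\exp\Big(-\sum_{i=1}^{\ell-1}\frac{p}{(c+1)p+2i}\Big)\\ &\le\Big(\frac{(c+1)p+2}{(c+1)p+2\ell}\Big)^{p/2}\le\Big(\frac{14p}\ell\Big)^{p/2}.\end{aligned} \tag{3.7}$$

Suppose first that $m\le25$. By (3.7) with $c=1$, the first product in (3.1) is at most $\frac1m(14p/\ell)^{p/2}$. The second is bounded by the telescoping product

$$\prod_{a=0}^\infty\Big(\frac{\varphi(a)}{\varphi(a+1)}\Big)^n=m^n\le25^{25p}.$$

This proves (ii) in this case.

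Now suppose that $m\ge26$. Put $x=i/n$ and $u=1/(1+2x)\le1$. For $z\ge2x$,

$$\frac{\varphi(\lfloor z\rfloor)}{\varphi(z)}\le\frac{1+2z}{1+2\lfloor z\rfloor}\le1+\frac2{1+2\lfloor z\rfloor}\le1+\frac4{1+z}\le1+4u.$$

Combine factor $i$ of the first product in (3.1) with factors $2i$ and $2i+1$ of the second. The result is at most

$$\frac{(1+4u)^2}{\varphi(x)}\le\frac{1+24u}{\varphi(x)}=\frac{25+2x}{m+2x}.$$

Multiplying over $i=0,\dots,\ell-1$ and using (3.7) with $c=25$ gives $\Lambda_n(\ell)\le\frac{25}m(14p/\ell)^{p/2}$. Since $p\ge2$, the factor $25$ can be absorbed into $C_1$. $\square$

**Remark 2.** The exponent of $k$ in (3.3) is optimal. For $n_1=n_2=m=2$, only the monomial $(w_1w_2)^\ell$ occurs in (3.6), so $f_\ell$ solves (2.3). Since $r_{2\ell}=1$, evaluating the moments gives

$$\|\mathcal T_{2\ell}\|=\Big(\frac{(2\ell)!!}{(2\ell+1)!!}\Big)^2\sim\frac\pi{4\ell}.$$

## 4 Proof of Theorem 2.5 (two large modes)

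In this section $m$ is fixed. By (1.1), both dimensions of $M^{(1)}$ and $M^{(2)}$ are then of order $\sqrt N$.

Estimate (3.3) reduces the problem to polynomials of bounded degree, and these can be described by sums over cycles. The use of cycles to identify a limiting likelihood ratio comes from the theory of random regular graphs [8]. For Gaussian matrix models, see [1].

**Lemma 4.1** (Cycle statistics)**.** *There are invariant polynomials $y_k^{(j)}\in\mathcal V_k^{(j)}$, for $k\ge2$ and $j=1,2$, with the following property. Under $\nu$, any finite collection of the pairs $(y_k^{(1)},y_k^{(2)})$ converges, in distribution and in all mixed moments, to independent pairs of standard normal variables. The $k$th pair has correlation $\rho_k=m^{1-k}$.*

### 4.1 The limit of the density

Let $h_K$ be the kernel of $\bigoplus_{k\le K}\mathcal T_k$. By (3.3),

$$\|h-h_K\|_{L^2(\nu_0)}^2\le\frac{C}{m^2K} \tag{4.1}$$

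uniformly in $n_1,n_2$.

Fix $K$, and let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. For multi-indices $\alpha=(\alpha_2,\dots,\alpha_K)$ with $\sum_kk\alpha_k\le K$, put

$$u_\alpha=\prod_kH_{\alpha_k}(y_k^{(1)}),\qquad v_\alpha=\prod_kH_{\alpha_k}(y_k^{(2)}),\qquad\rho^\alpha=\prod_k\rho_k^{\alpha_k}.$$

Collect these functions into vectors $u$ and $v$. With expectations taken under $\nu$, Lemma 4.1 gives

$$\Gamma_1:=\mathbb E\,uu^T\to I,\qquad\Gamma_2:=\mathbb E\,vv^T\to I,\qquad\Gamma_{12}:=\mathbb E\,uv^T\to\operatorname{diag}(\rho^\alpha).$$

For $p\ge K$, the number of multi-indices equals the dimension of the invariant part of $\mathcal V_K^{(j)}$. Hence the entries of $u$ and $v$ eventually form bases of these two spaces, and

$$h_K=u^T\Gamma_1^{-1}\Gamma_{12}\Gamma_2^{-1}v .$$

Under $\nu_0$, the vectors $u$ and $v$ keep their individual laws and are independent. So $h_K$ converges, in distribution and in second moment, to

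$$L_K=\sum_{\sum k\alpha_k\le K}\rho^\alpha\prod_kH_{\alpha_k}(\xi_k)H_{\alpha_k}(\eta_k).$$

Since $\mathbb E|\log\mathcal M_{\rho_k}(\xi_k,\eta_k)|=O(\rho_k)$ is summable, the product $L$ converges almost surely to a positive limit. Mehler's formula states that $\mathcal M_\rho(x,y)=\sum_{a\ge0}\rho^aH_a(x)H_a(y)$. Together with $\sum_k\rho_k^2<\infty$, it shows that both $L_K$ and the partial products of $L$ converge to $L$ in $L^2$. It also gives

$$\mathbb EL^2=\prod_{k\ge2}(1-\rho_k^2)^{-1}.$$

By (4.1), we may let $K\to\infty$. Thus $h$ converges in distribution to $L$, and $\int h^2d\nu_0\to\mathbb EL^2$.

Boundedness of $h$ in $L^2$ makes $h\log h$ uniformly integrable, so $\mathcal I\to\mathbb E[L\log L]$. The same argument applies to the partial products of $L$. A normal pair with correlation $\rho$ has mutual information $-\frac12\log(1-\rho^2)$, and therefore

$$\mathbb E[L\log L]=-\frac12\sum_{k\ge2}\log(1-\rho_k^2).$$

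This proves Theorem 2.5, given Lemma 4.1.

### 4.2 Proof of Lemma 4.1

We use two facts about the Wiener chaos of order $q$, that is, the span of the Hermite products of total degree $q$ in independent standard normal variables. Both can be found in [13].

- **Hypercontractivity.** An element $Y$ of this chaos satisfies $\|Y\|_r\le(r-1)^{q/2}\|Y\|_2$ for $r\ge2$.
- **Fourth moment theorem** [14, 16]. Consider a sequence of random vectors whose components lie in chaoses of fixed orders. Suppose that the covariance matrices converge, the variances tend to $1$, and the fourth moments of the components tend to $3$. Then the vectors converge in distribution to the centered normal vector with the limiting covariance.

Let $\mathbf Z$ be a tensor with independent standard normal entries. Write $\mathbf Z=\sqrt R\,\mathbf X$, where $R=\|\mathbf Z\|_F^2$ is independent of $\mathbf X$. Fix $j$ and $k\ge2$, and let $Z$ be the $j$th matricization of $\mathbf Z$. Then

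$$\operatorname{tr}(ZZ^T)^k=\sum_{i_1,\dots,i_k}\ \sum_{c_1,\dots,c_k}\ \prod_{t=1}^kZ_{i_tc_t}Z_{i_{t+1}c_t},\qquad i_{k+1}=i_1. \tag{4.2}$$

The $N^k$ terms correspond to closed walks in the complete bipartite graph on rows and columns. Call a walk a *cycle* if its $k$ rows are distinct and its $k$ columns are distinct. All but $o(N^k)$ walks are cycles, and each cycle monomial arises from exactly $2k$ walks.

Let $S_k^{(j)}$ be the sum of the cycle terms in (4.2), divided by $(2kN^k)^{1/2}$. It is multilinear, so it lies in the chaos of order $2k$. Its variance tends to $1$.

**Covariances.** Sums with different $k$ are orthogonal. For equal $k$, we count the monomials that are cycles in both matricizations.

In a cycle for mode 1, each occurring first index belongs to exactly two entries. In a cycle for mode 2, each entry shares both its first and its third index with another entry. In a common monomial, two entries with the same first index therefore have the same third index. So do two entries in the same column of the first matricization. Going around the cycle, we find that all entries lie in one slice $\mathbf Z(\cdot,\cdot,a)$.

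Conversely, a cycle within one slice is a cycle for both modes. There are thus $(1+o(1))\,m(n_1n_2)^k/(2k)$ common monomials, and

$$\mathbb E\,S_k^{(1)}S_k^{(2)}=(1+o(1))\frac{m(n_1n_2)^k}{N^k}\to m^{1-k}.$$

**Fourth moments.** Four cycles contribute to $\mathbb E(S_k^{(j)})^4$ only if every edge is used an even number of times. Their union then has at most $4k$ edges and minimum degree at least two, and hence at most $4k$ vertices.

Unions with fewer than $4k$ vertices contribute $O(N^{2k-1/2})$ before normalization. A union with $4k$ vertices is 2-regular, and each of its edges is used twice. It therefore consists of two disjoint cycles, each taken twice. These configurations contribute $(3+o(1))(2kN^k)^2$. Thus $\mathbb E(S_k^{(j)})^4\to3$. By the fourth moment theorem, the $S_k^{(j)}$ have the joint normal limit asserted in the lemma.

**Passage to invariant polynomials.** Let $Y_k^{(j)}$ be the orthogonal projection of (4.2) onto the chaos of order $2k$, divided by $(2kN^k)^{1/2}$. This projection replaces each power of an entry by the monic Hermite polynomial of the same degree. It fixes the cycle terms, and it sends distinct monomials to orthogonal functions of bounded norm. Each monomial arises from at most $k^{2k}$ walks, and only $o(N^k)$ walks are not cycles. Hence

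$$\|Y_k^{(j)}-S_k^{(j)}\|_2\to0 .$$

The projection commutes with orthogonal transformations of $Z$ from either side. Therefore $Y_k^{(j)}$ is an invariant polynomial of degree at most $k$ in $ZZ^T=RG^{(j)}$. Integrating out $R$ gives an invariant polynomial

$$y_k^{(j)}=\mathbb E\big[Y_k^{(j)}\mid\mathbf X\big]\in\mathcal V_k^{(j)}.$$

By homogeneity, $S_k^{(j)}$ is $R^k$ times a function of $\mathbf X$. Since $R$ has the $\chi^2$ distribution with $N$ degrees of freedom,

$$\big\|S_k^{(j)}-\mathbb E[S_k^{(j)}\mid\mathbf X]\big\|_2^2=\frac{\operatorname{Var}(R^k)}{\mathbb ER^{2k}}\,\|S_k^{(j)}\|_2^2\to0 .$$

Conditional expectation is a contraction, so the last two limits imply $\|y_k^{(j)}-S_k^{(j)}\|_2\to0$. This proves convergence in distribution. Finally, $\|y_k^{(j)}\|_r\le\|Y_k^{(j)}\|_r$ is bounded for each $r$ by hypercontractivity, so all mixed moments converge. $\square$

## 5 Feasible pairs and the case of three modes

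The local independence in [6] concerns small changes of the singular values. For two modes, our results allow one vector of singular values to be replaced by that of an unrelated random tensor.

**Corollary 5.1.** *Assume* (1.1), *and let $\mathbf X,\mathbf X'$ be independent and uniform on $\mathscr S$. With probability at least $(1+C/m^2)^{-1}$, there is a tensor whose first Gram matrix is that of $\mathbf X$ and whose second Gram matrix is that of $\mathbf X'$.*

*For fixed $m\ge2$ and $n_1,n_2\to\infty$, this probability tends to one. In the same limit, $\nu$ and $\nu_0$ are mutually contiguous: a sequence of events has probability tending to zero under one of them if and only if it does so under the other.*

*Proof.* For every event $A$ and every $\varepsilon>0$,

$$\nu(A)^2\le(1+\chi^2)\,\nu_0(A),\qquad\nu_0(A)\le\nu_0(h\le\varepsilon)+\nu(A)/\varepsilon. \tag{5.1}$$

By Theorem 2.5, $\limsup\nu_0(h\le\varepsilon)\le\mathbb P(L\le\varepsilon)$, which tends to zero with $\varepsilon$. Together with Theorem 2.4, this proves contiguity.

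The modes can be rotated separately, so a pair of Gram matrices is realized by a tensor exactly when the corresponding pair of singular values is. The set of realizable pairs has $\nu$-measure one. Apply the first inequality in (5.1) to this set, and contiguity to its complement. $\square$

The restriction to two modes in the bound on $\chi^2$ is necessary.

**Proposition 5.2.** *For all $n_1,n_2,n_3\ge2$, the joint law of $(\sigma^{(1)},\sigma^{(2)},\sigma^{(3)})$ for a uniform unit tensor in $\mathbb R^{n_1\times n_2\times n_3}$ has infinite $\chi^2$-divergence from the product of its three marginals.*

*Proof.* Let $A_j$ be the event $\sigma_1^{(j)}\ge\cos\varepsilon$. It is the spherical $\varepsilon$-neighborhood of the unit tensors whose $j$th matricization has rank one. These form a compact submanifold of $\mathscr S$ of codimension $c_j=N+1-n_j-N/n_j$. Thus $\mathbb P(A_j)$ is of order $\varepsilon^{c_j}$ as $\varepsilon\to0$.

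The intersection $A_1\cap A_2\cap A_3$ contains the $\varepsilon$-neighborhood of the unit tensors of rank one. These form a compact submanifold of codimension $c=N+2-n_1-n_2-n_3$. As in (5.1), one plus the divergence is at least

$$\frac{\mathbb P(A_1\cap A_2\cap A_3)^2}{\mathbb P(A_1)\,\mathbb P(A_2)\,\mathbb P(A_3)}.$$

This ratio is unbounded as $\varepsilon\to0$, because

$$2c-c_1-c_2-c_3=-(n_1-1)(n_2-1)(n_3-1)<0.\qquad\square$$

## 6 Conclusions and open problems

For a uniformly random real tensor satisfying (1.1), the singular values of two modes share a bounded amount of information, however large these modes are. The most strongly correlated statistics are the sums of fourth powers. When the remaining modes stay fixed, the limiting dependence is described completely by one sequence of normal pairs with correlations $m^{-1},m^{-2},\dots$.

The constant $C$ produced by our proof is very large, and its optimal value is unknown. Proposition 5.2 rules out an $L^2$ theorem for three modes jointly, but it does not rule out a limit theorem for the relative entropy of all three modes when one mode size is fixed. It would also be useful to remove the compatibility conditions in (1.1), which enter through the polar decomposition in Proposition 2.6. This would extend Remark 1 to the other pairs of neighboring bonds in a tensor train.

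## References

[1] Banerjee, D., Ma, Z.: Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv preprint (2018)

[2] Christandl, M., Doran, B., Kousidis, S., Walter, M.: Eigenvalue distributions of reduced density matrices. Comm. Math. Phys. **332**, 1–52 (2014)

[3] Collins, B., McSwiggen, C.: Projections of orbital measures and quantum marginal problems. arXiv:2112.13908

[4] Dartois, S., Lionni, L., Nechita, I.: On the joint distribution of the marginals of multipartite random quantum states. arXiv:1808.08554

[5] Diaconis, P., Khare, K., Saloff-Coste, L.: Gibbs sampling, exponential families and orthogonal polynomials. Statist. Sci. **23**, 151–178 (2008)

[6] Hackbusch, W., Kressner, D., Uschmajew, A.: Perturbation of higher-order singular values. Preprint 51, Max-Planck-Institut für Mathematik in den Naturwissenschaften, Leipzig (2016)

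[7] Hackbusch, W., Uschmajew, A.: On the interconnection between the higher-order singular values of real tensors. Numer. Math. **135**, 875–894 (2017)

[8] Janson, S.: Random regular graphs: asymptotic distributions and contiguity. Combin. Probab. Comput. **4**, 369–405 (1995)

[9] Klyachko, A.: Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113

[10] Krämer, S.: A geometric description of feasible singular values in the tensor train format. SIAM J. Matrix Anal. Appl. **40**, 1153–1178 (2019)

[11] Lancaster, H.O.: The structure of bivariate distributions. Ann. Math. Statist. **29**, 719–736 (1958)

[12] Matsumoto, S., McSwiggen, C.: Moments of random quantum marginals via Weingarten calculus. arXiv:2210.11349

[13] Nourdin, I., Peccati, G.: Normal approximations with Malliavin calculus. Cambridge University Press, Cambridge (2012)

[14] Nualart, D., Peccati, G.: Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. **33**, 177–193 (2005)

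[15] Ollivier, Y.: Ricci curvature of Markov chains on metric spaces. J. Funct. Anal. **256**, 810–864 (2009)

[16] Peccati, G., Tudor, C.A.: Gaussian limits for vector-valued multiple stochastic integrals. In: Séminaire de Probabilités XXXVIII, Lecture Notes in Math. 1857, pp. 247–262. Springer, Berlin (2005)
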